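# On the number of observations needed to recover a weakly modulated M/EEG source from a Riemannian tangent space model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobler et al. turn linear Riemannian tangent space models of magneto- and electroencephalography (M/EEG) into source patterns. Here, we determine how much data any other method could save. We study one weakly modulated source, least-squares fits, and Gaussian epochs whose latent covariance is either constant or inverse Wishart. The number of sensors tends to infinity, with proportionally more samples per epoch. We derive the exact accuracy of the tangent space pattern, which has a phase transition. We also derive the minimax accuracy when the target is noise-free or observations far outnumber sensors. In these cases, for linearly calibrated targets such as binary labels, no estimator saves more than a factor $4(\pi^2+3)/27\approx1.91$ in observations. This constant is optimal. In the same family of models, source power co-modulation can need arbitrarily many times more observations.

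## I. Introduction

Linear models in the tangent space of covariance matrices are consistent predictors of log source power in M/EEG [1]. Their parameters can be converted to spatial filters [2]. Building on [3], Kobler et al. [4] showed how to obtain source patterns from them. Their analysis assumes exact covariance matrices and unlimited data. In their simulations, the patterns failed abruptly as target noise increased, while source power co-modulation (SPOC) [5] was more robust. When the mixing varied across observations, the ranking was reversed.

This leaves open how many observations the patterns require, and how far that number can be reduced. We answer both questions for one weakly modulated source and many sensors, in a Gaussian model with two parameters: epoch length and nonstationarity. Under the conditions on the target in Section III, the least-squares tangent space pattern is within a factor 1.91 of the best possible sample size, although it uses neither parameter. The statement is in the spirit of the Hodges–Lehmann bound for the Wilcoxon test [6], except that the competitor is arbitrary.

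The transition is of the type found in spiked random matrices [7], [8]. The closest earlier results concern tests based on one or two Wishart matrices [9], and eigenvectors of harmonic and arithmetic means of Wishart matrices [10]. Transforming the data before an eigendecomposition is known to help under additive noise, both entrywise [11] and spectrally [12]. We use that idea to attain our lower bound. These works do not treat regression on many matrix logarithms taken at an estimated geometric mean.

The next section defines the model, the estimators and the accuracy measure. The results follow, and all proofs are in the appendix.

## II. Materials and Methods

### A. Generative model

We observe $N$ independent pairs $(\mathbf C_i,y_i)$, where $y_i$ is the target and
$$\mathbf C_i=\mathbf A\mathbf E_i^{1/2}\mathbf W_i\mathbf E_i^{1/2}\mathbf A^T,\qquad \mathbf E_i=\mathrm{diag}(e^{\delta z_i},1,\dots,1).\tag{1}$$
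The mixing matrix $\mathbf A\in\mathbb R^{P\times P}$ is invertible. Its first column $\mathbf a$ is the pattern of the encoding source, whose log power is modulated by $\delta z_i$.

The matrix $\mathbf W_i$ is the sample covariance of $T$ independent $\mathcal N(0,\mathbf S_i)$ vectors. We consider two cases.

- *Stationary* ($\nu=\infty$): $\mathbf S_i=\mathbf I$. This is the model of [4] with one encoding source and finite Gaussian epochs.
- *Nonstationary* ($\nu<\infty$): $\mathbf S_i^{-1}$ is the sample covariance of $\nu$ independent $\mathcal N(0,\mathbf I)$ vectors, drawn anew for each observation. All latent powers and correlations then fluctuate.

The pairs $(z_i,y_i)$ have a fixed law and are independent of the $\mathbf W_i$. Both variables have mean 0 and variance 1, $z$ is bounded, and $y$ is sub-Gaussian. We write
$$\rho=\mathbb E\{zy\}>0,\qquad r(y)=\mathbb E\{z\mid y\},\qquad \eta^2=\mathbb E\{r(y)^2\}.$$
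The target is *linearly calibrated* if $r(y)=\rho y$, in which case $\eta=\rho$. This holds for $y=z$ and for every binary label. Any other target becomes linearly calibrated when replaced by $r(y)/\eta$.

All limits are for $P\to\infty$ with
$$\gamma_1=P/T\in(0,1),\quad \gamma_2=P/\nu\in[0,1)\ \text{ fixed},\qquad N\delta^2\to n\in(0,\infty),\tag{2}$$
and $P^{\epsilon_0}\le N\le P^{1/\epsilon_0}$ for some $\epsilon_0>0$. Thus $N$ may be far smaller than the number $P(P+1)/2$ of features.

### B. Pattern estimators

**RIEMANN.** Let $\bar{\mathbf C}$ be the geometric mean of the $\mathbf C_i$. The tangent matrices $\mathbf V_i=\log(\bar{\mathbf C}^{-1/2}\mathbf C_i\bar{\mathbf C}^{-1/2})$ sum to zero. We apply Algorithm 1 of [4] to any least-squares fit of $y_i$ on $\mathbf V_i$, for example the ridgeless limit of ridge regression. By the normal equations, with or without z-scoring, its tangent space pattern is a positive multiple of
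$$\mathbf D=\sum_i(y_i-\bar y)\mathbf V_i .\tag{3}$$
The top-ranked channel space pattern is therefore $\hat{\mathbf a}=\bar{\mathbf C}^{1/2}\mathbf u$, where $\mathbf u$ is the eigenvector of $\mathbf D$ with the largest absolute eigenvalue.

**SPOC.** This is the same construction without the logarithm and with the arithmetic mean in place of $\bar{\mathbf C}$.

**SCORE.** This estimator knows $T$ and $\nu$. It replaces $\mathbf V_i$ in (3) by $\psi(c\,\bar{\mathbf C}^{-1/2}\mathbf C_i\bar{\mathbf C}^{-1/2})$, where
$$\psi(\lambda)=\frac{\lambda-1}{\gamma_1+\gamma_2\lambda},\qquad \log c=\frac1P\,\mathbb E\{\log\det\mathbf W_1\}.$$

### C. Evaluation

The accuracy $q(\hat{\mathbf a})$ is the squared cosine between $\mathbf A^{-1}\hat{\mathbf a}$ and $\mathbf A^{-1}\mathbf a$. Hence $1-\sqrt q$ is the pattern distance of [4] after whitening by $\mathbf A\mathbf A^T$.

## III. Results and Discussion

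Let $H_k$ be the $k$th harmonic number and $\alpha_k=4\frac{k+1}{k+2}H_{k+1}-2$. Let $U$ be uniform on $(0,1)$. Define
$$h(\gamma)=\sum_{k\ge1}\frac{\gamma^k}{(k+1)(k+2)},\qquad v(\gamma)=\sum_{k\ge1}\frac{\alpha_k\gamma^k}{k(k+1)},$$
$$X_1=\log(1-\gamma_1(1-U)),\qquad X_2=-\log(1-\gamma_2U).$$

**Theorem 1 (exact accuracy).** *Under (1) and (2), each of the three estimators satisfies*
$$q(\hat{\mathbf a})\to\Big(1-\frac{n_c}{\rho^2n}\Big)_+\quad\text{in probability}.$$
*The critical value $n_c$ is, respectively,*
$$n_{\rm RIEMANN}=\frac{v(\gamma_1)+v(\gamma_2)+2\,\mathrm{Cov}(X_1,X_2)}{(1+h(\gamma_1)+h(\gamma_2))^2},$$
$$n_{\rm SPOC}=\gamma_1+\frac{\gamma_2}{1-\gamma_2},\qquad n_{\rm SCORE}=\gamma_1+\gamma_2 .$$

If $y$ is proportional to $z$ plus independent Gaussian noise of variance $\sigma^2$, then $\rho^2=1/(1+\sigma^2)$. The pattern is then lost completely once $1+\sigma^2\ge n/n_c$. This resembles the abrupt failure reported in [4], although we do not claim that their simulation lies in regime (2).

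**Theorem 2 (lower bound).** *Assume (1) and (2). Assume also that $z$ is a function of $y$, or that $N/P\to\infty$. Then every estimator, even one that knows $\delta$, $T$, $\nu$, $\mathbf A\mathbf A^T$ and the law of $(z,y)$, satisfies*
$$\limsup_{P\to\infty}\ \inf_{\mathbf A}\ \mathbb E\{q(\hat{\mathbf a})\}\le\Big(1-\frac{\gamma_1+\gamma_2}{\eta^2n}\Big)_+ .$$
*SCORE, applied to the target $r(y)/\eta$, attains this value.*

The bound also covers estimators that use the raw signals, because $\mathbf C_i$ is a sufficient statistic for its epoch.

Consider a linearly calibrated target under the assumptions of Theorem 2. To reach accuracy $q\in(0,1)$, a method with critical value $n_c$ needs $N\sim n_c/(\rho^2\delta^2(1-q))$ observations. The largest possible saving over RIEMANN is therefore the factor $n_{\rm RIEMANN}/(\gamma_1+\gamma_2)$, whatever the desired accuracy.

**Theorem 3 (largest possible improvement).** *For all $\gamma_1\in(0,1)$ and $\gamma_2\in[0,1)$,*
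$$\frac{n_{\rm RIEMANN}}{\gamma_1+\gamma_2}<K:=\frac{4(\pi^2+3)}{27}=1.9066\ldots$$
*The ratio tends to $K$ when $\gamma_2=0$ and $\gamma_1\to1$. In contrast, $n_{\rm SPOC}/n_{\rm RIEMANN}\to\infty$ as $\gamma_2\to1$.*

Table I evaluates the formulas. SPOC is optimal for stationary data, but its loss under nonstationarity has no bound. The worst case for RIEMANN is a stationary recording with barely more samples per epoch than sensors.

*Table I. Required observations relative to the optimum.*

| $(\gamma_1,\gamma_2)$ | (0.1, 0) | (0.5, 0) | (0.9, 0) | (0.5, 0.5) | (0.1, 0.9) |
|---|---|---|---|---|---|
| RIEMANN | 1.03 | 1.17 | 1.49 | 1.01 | 1.38 |
| SPOC | 1 | 1 | 1 | 1.50 | 9.10 |

The results do not cover strong modulations, several encoding sources, temporally correlated samples, or anatomical prior information. Theorem 1 does not cover penalized fits, although Theorem 2 limits what they can gain. For a noisy target with $N=O(P)$, we only obtain Theorem 2 with $\eta=1$, by revealing the $z_i$ to the estimator.

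## IV. Conclusion

We computed the accuracy of the patterns of [4] and the best achievable accuracy for one weakly modulated source and many sensors. Within model (1), for linearly calibrated targets covered by Theorem 2, the room for improvement is at most a factor $4(\pi^2+3)/27$ in the number of observations. In that setting, no change of metric, regularizer or decoder can halve the required number.

## Appendix

Unmarked matrix norms and matrix error terms refer to the operator norm. Random limits are in probability. The notation $\tilde O$ hides powers of $\log P$ and holds with probability tending to 1. We put $g=\gamma_1+\gamma_2$.

### A. Published results used

**(F1)** The empirical spectral law of $\mathbf W_i$ converges to a law $\mu$ [13]. It is the free multiplicative convolution of a Marchenko–Pastur law and a reciprocal one, with S-transform $S(w)=(1-\gamma_2(1+w))/(1+\gamma_1w)$. Equivalently [14], the inverse of $t(\tau)=\int\frac{\tau}{\tau+\lambda}\,d\mu(\lambda)$ is
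$$\tau(t)=\frac{t}{1-t}\cdot\frac{1-\gamma_1(1-t)}{1-\gamma_2t},\qquad 0<t<1.\tag{A.1}$$
Except with probability exponentially small in $P$, the spectrum of $\mathbf W_i$ lies in a fixed compact subinterval of $(0,\infty)$ [15].

**(F2)** If $\sum_i\log\mathbf M_i\preceq0$, the geometric mean satisfies $\bar{\mathbf M}\preceq\mathbf I$ [16]. For the geometric distance $d$, one has $d(\bar{\mathbf M},\bar{\mathbf M}')\le N^{-1}\sum_id(\mathbf M_i,\mathbf M_i')$ [17].

**(F3)** [18, Sec. 2.2.1] Let $\mathbf Z$ be a sum of independent centered symmetric $P\times P$ matrices of norm at most $R_0$. Let $\mathbf G$ be centered Gaussian with the same covariance. Put $\sigma_0^2=\|\mathbb E\mathbf Z^2\|$ and $\sigma_*^2=\sup\mathbb E(\mathbf u^T\mathbf Z\mathbf w)^2$, the supremum being over unit vectors. For fixed symmetric $\mathbf M$, with probability at least $1-Pe^{-t}$,
$$|\lambda_{\max}(\mathbf M+\mathbf Z)-\lambda_{\max}(\mathbf M+\mathbf G)|=O\big(\sigma_*t^{1/2}+R_0^{1/3}\sigma_0^{2/3}t^{2/3}+R_0t\big).$$

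**(F4)** [8] Let $\mathbf G$ be a Gaussian orthogonal ensemble (GOE) matrix with off-diagonal variance $1/P$, and let $\mathbf a$ be a unit vector. Then $\lambda_{\max}(\mathbf G+\theta\mathbf a\mathbf a^T)\to\Lambda(\theta)$, where $\Lambda(\theta)=\theta+1/\theta$ for $\theta>1$ and $\Lambda(\theta)=2$ otherwise.

**(F5)** [19, Thm. 1.6] Let $F(\mathbf Y)=\frac2P\log\int e^{P\mathbf u^T\mathbf Y\mathbf u/2}d\mathbf u$, with the uniform probability measure on the sphere. Suppose the spectral law of $\mathbf Y$ converges to $\mu'$ and its extreme eigenvalues have finite limits, with $\lambda_{\max}\to\ell$. Then
$$F(\mathbf Y)\to J(\ell)=\inf_{w>\ell}\Big[w-1-\int\log(w-\lambda)\,d\mu'(\lambda)\Big].$$

### B. Proof of Theorem 1

All three estimators are equivariant under invertible maps of the sensors. We may therefore take $\mathbf A=\mathbf I$, so that $\mathbf E_i=\mathbf I+(e^{\delta z_i}-1)\mathbf a\mathbf a^T$.

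We condition each $\mathbf W_i$ on the bounded-spectrum event of (F1). This preserves independence and orthogonal invariance. It changes the joint law, and the expectations of the functions of $\mathbf W_i$ used below, by exponentially small amounts. We also clip $y$ at $\pm\log P$ and standardize it again. With probability tending to 1, this leaves the estimators unchanged.

Let $f$ be $\log$, the identity, or $\psi$. By invariance, $\mathbb Ef(\mathbf W_i)=\kappa\mathbf I$ for a scalar $\kappa$. Define
$$\phi_f(\lambda,\lambda')=\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\cdot\frac{\lambda+\lambda'}2,\qquad m_f=\iint\phi_f\,d\mu\,d\mu,\qquad s_f^2=\mathrm{Var}_\mu(f).$$
Let $\mathbf Z=s_f^{-1}N^{-1/2}\sum_iy_if(\mathbf W_i)^\circ$, where $^\circ$ denotes the traceless part. For $\mathbf R=\mathbf I$ and for $\mathbf R=c^{1/2}\bar{\mathbf C}^{-1/2}$, we first show that
$$\frac1{s_f\sqrt N}\sum_iy_i\big[f(\mathbf R\mathbf C_i\mathbf R)-\kappa\mathbf I\big]=\mathbf Z+\theta\mathbf a\mathbf a^T+o(1),\qquad\theta=\frac{\rho\sqrt n\,m_f}{s_f}.\tag{A.2}$$

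*Step 1: the reference point.* Put $\mathbf B=2(\mathbf I-\mathbf R)$. If $\mathbf R=\mathbf I$, let $\mathbf B_0=0$. Otherwise let $\mathbf B_0=2(\mathbf I-c^{1/2}\bar{\mathbf W}^{-1/2})$, where $\bar{\mathbf W}$ is the geometric mean of the $\mathbf W_i$. In both cases $\mathbf B_0$ is independent of the targets.

Apply the first part of (F2) to multiples of the $\mathbf W_i$ and of their inverses. Together with the matrix Hoeffding inequality [20], this gives
$$\|\log(\bar{\mathbf W}/c)\|\le\Big\|\frac1N\sum_i\log(\mathbf W_i/c)\Big\|=\tilde O(N^{-1/2}).$$
Moreover, $\|\mathbf C_i-\mathbf W_i\|_F=O(\delta)$. For spectra in a fixed compact subinterval of $(0,\infty)$, the geometric and Frobenius distances are comparable, uniformly in $P$. The second part of (F2) thus gives $\|\bar{\mathbf C}-\bar{\mathbf W}\|_F=O(\delta)$. Consequently,
$$\|\mathbf B_0\|=\tilde O(N^{-1/2}),\qquad\|\mathbf B-\mathbf B_0\|_F=O(N^{-1/2}).\tag{A.3}$$

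*Step 2: expansion.* For symmetric $\mathbf M$, let $\Phi_i(\mathbf M)$ be the derivative of the matrix function $f$ at $\mathbf W_i$ in the direction $(\mathbf M\mathbf W_i+\mathbf W_i\mathbf M)/2$. In an eigenbasis of $\mathbf W_i$, the map $\Phi_i$ multiplies entry $(j,k)$ by $\phi_f(\lambda_j,\lambda_k)$. It is therefore self-adjoint and bounded for the Frobenius norm.

Since $f$ is analytic on the right half-plane, Cauchy's formula bounds its first two matrix derivatives in operator norm, uniformly in $P$. Using $\mathbf R\mathbf E_i^{1/2}=\mathbf I+(\delta z_i\mathbf a\mathbf a^T-\mathbf B)/2+\tilde O(1/N)$, we obtain, uniformly in $i$,
$$f(\mathbf R\mathbf C_i\mathbf R)=f(\mathbf W_i)+\delta z_i\Phi_i(\mathbf a\mathbf a^T)-\Phi_i(\mathbf B)+\tilde O(1/N).\tag{A.4}$$
Subtract $\kappa\mathbf I$, multiply by $y_i/\sqrt N$ and sum. The remainder contributes $o(1)$. We treat the three other terms in turn.

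The first gives $s_f\mathbf Z$ plus a multiple of $\mathbf I$. The scalar is centered and has variance $\mathrm{Var}(P^{-1}\mathrm{tr}f(\mathbf W_1))\to0$.

The second gives $\rho\sqrt n\,\mathbb E\Phi_1(\mathbf a\mathbf a^T)+o(1)$, by Chebyshev's inequality in the Frobenius norm. The map $\mathbb E\Phi_1$ commutes with orthogonal conjugation. By Schur's lemma it acts as a bounded scalar on $\mathbf I$ and as a scalar on the traceless matrices. Its trace is $\mathbb E\sum_{j\le k}\phi_f(\lambda_j,\lambda_k)$, so the latter scalar tends to $m_f$. Hence $\mathbb E\Phi_1(\mathbf a\mathbf a^T)=m_f\mathbf a\mathbf a^T+o(1)$.

For the third, condition on all $\mathbf W_i$. The matrix Hoeffding inequality gives $\|N^{-1/2}\sum_iy_i\Phi_i(\mathbf B_0)\|=\tilde O(\|\mathbf B_0\|)$. Applied in dimension $P(P+1)/2$, it also shows that $N^{-1/2}\sum_iy_i\Phi_i$ has norm $\tilde O(1)$ as a map for the Frobenius norm. By (A.3), both $\mathbf B_0$ and $\mathbf B-\mathbf B_0$ contribute $o(1)$. This proves (A.2).

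By (A.4) and the Hoeffding inequality, $N^{-1}\sum_if(\mathbf R\mathbf C_i\mathbf R)=\kappa\mathbf I+o(1)$. Since $\sqrt N\bar y$ is bounded in probability, (A.2) also holds with $y_i-\bar y$ on the left. The term $\kappa\mathbf I$ then cancels.

*Step 3: the spectrum.* By Schur's lemma, the covariance of $\mathbf Z$ is a multiple of the identity on the traceless matrices. Since $\mathbb E\|\mathbf Z\|_F^2\sim P$, its Gaussian counterpart is $1+o(1)$ times the traceless part of a GOE matrix. In (F3) we have $\sigma_0=O(1)$, $\sigma_*=O(P^{-1/2})$ and $R_0=\tilde O(N^{-1/2})$. Taking $t=2\log P$ and using (F4) gives
$$\lambda_{\max}(\pm\mathbf Z+\vartheta\mathbf a\mathbf a^T)\to\Lambda(\vartheta)\quad\text{for every real }\vartheta.\tag{A.5}$$

For $\vartheta>1$, the top eigenvalue $\lambda$ of $\mathbf Z+\vartheta\mathbf a\mathbf a^T$ solves $\mathbf a^T(\lambda\mathbf I-\mathbf Z)^{-1}\mathbf a=1/\vartheta$. So $\mathbf a^T(w\mathbf I-\mathbf Z)^{-1}\mathbf a$ converges to the Stieltjes transform of the semicircle law for each $w>2$. By orthogonal invariance, this quadratic form differs from the normalized trace by $o(1)$. The spectral law of $\mathbf Z$ thus converges to the semicircle law, which we need in part C.

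Let $\mathbf X=\mathbf Z+\theta\mathbf a\mathbf a^T+o(1)$ have top unit eigenvector $\mathbf u$. For every real $t$,
$$\lambda_{\max}(\mathbf X+t\mathbf a\mathbf a^T)\ge\lambda_{\max}(\mathbf X)+t(\mathbf u^T\mathbf a)^2 .$$
Use (A.5) and let $t\to0$ from both sides. This standard convexity argument gives $(\mathbf u^T\mathbf a)^2\to\Lambda'(\theta)=(1-\theta^{-2})_+$. Applied to $-\mathbf X$, it shows that the bottom eigenvector has vanishing overlap with $\mathbf a$, while its eigenvalue tends to $-2$. Selecting by absolute eigenvalue therefore also gives the limit $(1-\theta^{-2})_+$.

Both the geometric and the arithmetic mean are multiples of $\mathbf I$ up to $o(1)$. So neither the whitening in SPOC nor the return to channel space affects the limit. We conclude that $n_c=s_f^2/m_f^2$.

*Step 4: the constants.* From (A.1),
$$\frac{d\log\tau}{dt}=\frac1{t(1-t)}+\frac{\gamma_1}{1-\gamma_1(1-t)}+\frac{\gamma_2}{1-\gamma_2t}.\tag{A.6}$$

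For SPOC, $m_f$ is the mean of $\mu$. Hence $s_f^2/m_f^2=-S'(0)/S(0)=\gamma_1+\gamma_2/(1-\gamma_2)$.

For SCORE we claim that $m_\psi=s_\psi^2=1/g$. If $\gamma_2=0$, this holds because $\mu$ has mean 1 and variance $\gamma_1$. Otherwise take $t=\gamma_1/g$, for which $\tau=\gamma_1/\gamma_2$. The definition of $t(\tau)$ gives
$$\int\frac{d\mu}{\gamma_1+\gamma_2\lambda}=\int\frac{\lambda\,d\mu}{\gamma_1+\gamma_2\lambda}=\frac1g .$$
The divided difference of $\psi$ is $g/((\gamma_1+\gamma_2\lambda)(\gamma_1+\gamma_2\lambda'))$, so $m_\psi=1/g$. With $w=t(1-t)$, (A.6) gives
$$\mathrm{Var}_\mu\Big(\frac\tau{\tau+\lambda}\Big)=w-\frac{dt}{d\log\tau}=gw^2 .$$
Since $\psi(\lambda)=(t-\frac{\tau}{\tau+\lambda})/(gw)$, we get $s_\psi^2=1/g$.

For RIEMANN, use $\int_0^\infty\frac{d\tau}{(\tau+\lambda)(\tau+\lambda')}=\frac{\log\lambda-\log\lambda'}{\lambda-\lambda'}$ and then (A.6):
$$m_{\log}=\int_0^\infty t(\tau)(1-t(\tau))\frac{d\tau}\tau=1+h(\gamma_1)+h(\gamma_2).$$
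By [14, Prop. 2], with $X_0=\log(U/(1-U))$,
$$s^2_{\log}=\mathrm{Var}(X_1+X_2)+2\,\mathrm{Cov}(X_0,X_1+X_2).$$
For $X=-\log(1-\gamma U)$, termwise integration gives
$$\mathbb EX=\sum_k\frac{\gamma^k}{k(k+1)},\qquad\mathbb EX^2=\sum_k\frac{2H_{k-1}\gamma^k}{k(k+1)},\qquad\mathbb EX_0X=\sum_k\frac{H_k\gamma^k}{k(k+1)}.$$
By partial fractions, the coefficient of $\gamma^k/(k(k+1))$ in $(\mathbb EX)^2$ is $2(k-1+2H_{k-1})/(k+2)$. Collecting terms yields $\mathrm{Var}X+2\,\mathrm{Cov}(X_0,X)=v(\gamma)$. The symmetry $U\mapsto1-U$ handles $X_1$. Thus $s_{\log}^2=v(\gamma_1)+v(\gamma_2)+2\,\mathrm{Cov}(X_1,X_2)$. ∎

### C. Proof of Theorem 2

Draw $\mathbf A$ uniformly from the orthogonal group. Then $\mathbf a$ is uniform on the sphere, the law of the data depends only on $\mathbf a$, and $q=(\hat{\mathbf a}^T\mathbf a)^2$ for unit $\hat{\mathbf a}$. It suffices to bound the average accuracy. All likelihoods below refer to the original, unconditioned model.

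*Step 1: the likelihood of one epoch.* Let $\mathbb P_0$ be the law of $\mathbf W_1$, with expectation $\mathbb E_0$. Let $L_x$ be the density of $\mathbf C$ given $\delta z=x$, relative to $\mathbb P_0$. Put $\xi=\mathbf a^T\psi(\mathbf C)\mathbf a$.

For finite $\nu$, integrating out $\mathbf S_1$ shows that $\mathbb P_0$ has density proportional to $\det(\mathbf W)^{T/2}\det(\gamma_1\mathbf I+\gamma_2\mathbf W)^{-(T+\nu)/2}$ relative to the congruence-invariant measure. The matrix determinant lemma gives
$$L_x=e^{-Tx/2}(1-\beta+\beta e^{-x})^{-(T+\nu)/2},\qquad\beta=\frac{T+P\xi}{T+\nu}.$$
Under $\mathbb P_0$, the variable $\beta=\mathbf a^T\gamma_2\mathbf C(\gamma_1\mathbf I+\gamma_2\mathbf C)^{-1}\mathbf a$ is a diagonal entry of a matrix beta variable. It therefore has the $\mathrm{Beta}(T/2,\nu/2)$ law. For $\nu=\infty$, we have $\log L_x=-\frac T2[x+(e^{-x}-1)(1+\gamma_1\xi)]$, and $T(1+\gamma_1\xi)$ is $\chi^2_T$ under $\mathbb P_0$. In both cases, the standard tail bounds give, for some $c_0>0$,
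$$\mathbb E_0\xi=0,\qquad\mathbb P_0(|\xi|>t)\le2e^{-c_0P\min(t,t^2)}.\tag{A.7}$$

In both cases $G(x)=\frac2P\log L_x$ is concave, with $G(0)=0$, $G'(0)=\xi$ and $|G'''|\le|G''|$. Also, $-G''(0)=(1+\gamma_1\xi)(1-\gamma_2\xi)/g$. This differs from $1/g$ by at most $|\xi|$, because $-1/\gamma_1\le\xi\le1/\gamma_2$. Hence, for $|x|\le1/2$,
$$\log L_x=\frac P2\Big(x\xi-\frac{x^2}{2g}+e_x\Big),\qquad|e_x|\le x^2\Big(|\xi|+\frac{|x|}g\Big).\tag{A.8}$$

*Step 2: a surrogate likelihood.* Given $y$, the density $L$ of $\mathbf C$ is the average of $L_{\delta z}$ over the conditional law of $z$. With $r=r(y)$, define
$$\tilde L=e^{P\delta r\xi/2}\big/\,\mathbb E_0e^{P\delta r\xi/2}.$$
The denominator does not depend on $\mathbf a$, and it is at least 1 by Jensen's inequality. We claim that, uniformly in $y$,
$$\mathrm{KL}(L\|\tilde L)=o(P\delta^2).\tag{A.9}$$

Suppose first that $z$ is a function of $y$, so that $z=r$. Then $\log(L/\tilde L)$ equals $Pe_{\delta z}/2$ plus a constant. Adding the reverse divergence cancels the constant:
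$$\mathrm{KL}(L\|\tilde L)\le\frac P2\,\mathbb E_0\{(L-\tilde L)e_{\delta z}\}\le O(P\delta^2)\big(\delta+\mathbb E_0\{|\xi|(L+\tilde L)\}\big).$$
Both densities are at most $e^{O(P\delta|\xi|)}$; for $L$ this follows from the concavity of $G$. Fix $t>0$. The region $|\xi|\le t$ contributes at most $2t$ to the last expectation. The remaining region contributes $o(1)$, by (A.7) and $\delta\to0$. As $t$ is arbitrary, (A.9) follows.

Suppose instead that $N/P\to\infty$. Then $\varepsilon=\delta\sqrt P\to0$. By (A.7), $\zeta=\sqrt P\xi$ has uniformly exponential tails under $\mathbb P_0$. By (A.8), both $L$ and $\tilde L$ are of the form
$$1+\varepsilon r\zeta/2+O\big(\varepsilon^2(1+\zeta^2)e^{O(\varepsilon|\zeta|)}\big),$$
and $1/\tilde L=O(e^{O(\varepsilon|\zeta|)})$. Thus $\mathrm{KL}(L\|\tilde L)\le\mathbb E_0\{(L-\tilde L)^2/\tilde L\}=O(\varepsilon^4)$, which again gives (A.9).

Let $\Pi$ and $\tilde\Pi$ be the posteriors of $\mathbf a$ under the true and surrogate likelihoods. Sum (A.9) over the observations and use the chain rule for relative entropy. Since $N\delta^2$ is bounded, this gives $\mathbb E\,\mathrm{KL}(\Pi\|\tilde\Pi)=o(P)$. The density of $\tilde\Pi$ is proportional to $e^{P\mathbf a^T\mathbf Y\mathbf a/2}$, where
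$$\mathbf Y=\delta\sum_ir(y_i)\psi(\mathbf C_i).$$

*Step 3: the posterior overlap.* Apply (A.2) with $f=\psi$, $\mathbf R=\mathbf I$ and the target $r(y)/\eta$, whose correlation with $z$ is $\eta$. Here $\kappa$ is exponentially small, because $\mathbb E_0\xi=0$. Under the true model we obtain
$$\mathbf Y=\theta(\mathbf Z+\theta\mathbf a\mathbf a^T)+o(1),\qquad\theta^2=\eta^2n/g .$$
The spectral law of $\mathbf Y$ thus tends to the semicircle law $\mu'$ of radius $2\theta$. Its extreme eigenvalues tend to $-2\theta$ and $\ell=\theta\Lambda(\theta)$.

For $t>0$, the variational inequality for relative entropy gives
$$t\int(\hat{\mathbf a}^T\mathbf a)^2d\Pi(\mathbf a)\le\frac2P\mathrm{KL}(\Pi\|\tilde\Pi)+F(\mathbf Y+t\hat{\mathbf a}\hat{\mathbf a}^T)-F(\mathbf Y).$$
For any unit $\hat{\mathbf a}$, the added term preserves the limiting spectral law and raises the top eigenvalue by at most $t$. Apply (F5) along subsequences on which the extreme eigenvalues converge. As $J$ is nondecreasing, the last difference is at most $J(\ell+t)-J(\ell)+o(1)$. It also lies in $[0,t]$, so we may take expectations:
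$$\limsup\mathbb E\{q\}\le\frac{J(\ell+t)-J(\ell)}t\ \xrightarrow{t\downarrow0}\ \Big(1-\int\frac{d\mu'(\lambda)}{\ell-\lambda}\Big)_+ .$$
The integral equals $\theta^{-2}$ if $\theta>1$, and $\theta^{-1}\ge1$ otherwise. The bound is therefore $(1-\theta^{-2})_+$. Theorem 1 shows that SCORE attains it. ∎

### D. Proof of Theorem 3

We have $h(1)=1/2$. The expressions in part B give $v(1)=1+2\sum_kH_k/(k(k+1))=1+\pi^2/3$. Thus $v(1)/(1+h(1))^2=K$, which proves the statement about $\gamma_1\to1$.

Next we show that
$$v(\gamma)<K\gamma(1+h(\gamma))^2\qquad(0<\gamma<1).\tag{A.10}$$
Since $(1+h)^2\ge\frac34+3h$, it suffices to prove that the following series is positive:
$$K\gamma\big(\tfrac34+3h(\gamma)\big)-v(\gamma)=\sum_{k\ge1}\frac{d_k\gamma^k}{k(k+1)}.$$
Here $d_1=\frac32K-2>0$, and $d_k=3K-\alpha_k$ for $k\ge2$. The $\alpha_k$ increase to infinity. So $d_k$ is positive up to some index $k_0$ and nonpositive afterwards. By the choice of $K$, the series vanishes at $\gamma=1$. It therefore equals $\sum_kd_k(\gamma^k-\gamma^{k_0})/(k(k+1))$. All these terms are nonnegative and some are positive, which proves (A.10).

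Write $h_j=h(\gamma_j)$ and $b=\gamma_1h_2+\gamma_2h_1$. We have $X_1\le0\le X_2$ and $|\mathbb EX_j|=\gamma_j(\frac12+h_j)$. Using also $\gamma_j/6\le h_j\le1/2$, we get
$$2\,\mathrm{Cov}(X_1,X_2)\le\gamma_1\gamma_2\big(\tfrac12+(h_1+h_2)+2h_1h_2\big)\le\tfrac32b+b+\tfrac12b\le2Kb .$$
Together with (A.10) and $v(0)=0$, this gives
$$s_{\log}^2<K\big[\gamma_1((1+h_1)^2+2h_2)+\gamma_2((1+h_2)^2+2h_1)\big]\le Kg(1+h_1+h_2)^2 .$$
Hence $n_{\rm RIEMANN}<Kg<2K$. Finally, $n_{\rm SPOC}\to\infty$ as $\gamma_2\to1$. ∎
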